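# Locally optimal eigensolvers for nonlinear Hermitian eigenproblems can miss the lowest eigenvalue with overwhelming probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally optimal preconditioned conjugate gradient methods (LOPCG and its block version LOBPCG) are usually started from random vectors. We show that this does not protect them from convergence to a wrong eigenvalue of a nonlinear Hermitian eigenproblem with a variational principle. For every $\eta>0$ we construct $C^\infty$ problems $T(\lambda)=\lambda I-A+E(\lambda)$ of arbitrarily large order $n$, with $\|E'\|\le\eta$ and the same eigenpairs as $A$. In exact arithmetic, with probability at least $1-e^{-cn}$, LOBPCG with any block size up to $cn$ is orthogonal to the lowest eigenspace from the ninth step on. Here $c>0$ depends only on $\eta$. The preconditioner is the identity or, for a transformed example, $-T(\sigma)$ with $\sigma$ below the spectrum. The probability bound is optimal up to the constant in the exponent. Similar examples exist for every prescribed rule that keeps a window of recent iterates and eventually discards each of them.

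**AMS subject classifications.** 65F15, 65H17, 15A18, 90C26.

## 1. Introduction

Many nonlinear Hermitian eigenproblems $T(\lambda)v=0$ obey a min-max principle, and their lowest eigenvalue is then the minimum of a Rayleigh functional $\rho$. Szyld and Xue [10] developed conjugate gradient methods on this basis. They proved a global convergence theorem for a Fletcher–Reeves iteration, with an unspecified eigenvalue as the limit. They remarked that in practice this limit is almost surely the lowest eigenvalue, since the other eigenvectors are saddle points of $\rho$. Their experiments use Gaussian starting vectors and single out LOBPCG, which goes back to Knyazev [5], as the most robust method.

The known convergence theorems for the locally optimal methods also leave the limit unspecified; see Liang and Li [8] for hyperbolic quadratic problems and Benner and Liang [1] for matrix polynomials. The limit is known to be the lowest eigenvalue if $\rho(x_0)$ is already below the next one. In large dimension, a random vector may satisfy this condition only with exponentially small probability.

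There are good reasons to expect more. For $T(\lambda)=\lambda I-A$, steepest descent and restarted Lanczos find the lowest eigenvalue from every vector that is not orthogonal to its eigenspace [3, 4], and the randomly started Lanczos method has strong quantitative guarantees [6]. Gradient descent avoids strict saddles from almost every start if it uses small fixed steps [7], or a modified backtracking rule with a generic initial step [9].

In this paper, we show that for the locally optimal methods the exponentially small guarantee is all that holds in general. This remains so when the problem is arbitrarily close to a standard linear one, the eigenvectors are orthonormal, the spectral gaps are independent of $n$, and the block size is proportional to $n$ (Theorem 4.4). We also give an explicit example of order five on which LOPCG terminates at the second eigenvalue from an open set of starting vectors (Theorem 3.2).

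That saddle avoidance can fail when an iteration collapses an open set is a known idea. Muşat and Boumal [9, Remark 6] illustrate it by gluing two quadratics, for gradient descent with one exceptional step size. Our setting is more rigid. Each level set of $\rho$ is a quadratic cone, only functions of the single variable $\lambda$ can be chosen, and all step sizes are dictated by the Rayleigh–Ritz procedure.

The main examples are smooth but not analytic. They have highly multiple eigenvalues, and their constants are far from practical sizes. The results do not cover unrestarted methods that retain information from all steps. In particular, they do not cover the Fletcher–Reeves iteration, for which the remark in [10] was made.

Section 2 describes the methods and proves the positive bound. Section 3 gives an elimination lemma and the small example. Section 4 contains the main construction, and Section 5 concludes. Three technical proofs are in the Appendix.

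## 2. Problem description and the locally optimal methods

Let $T(\lambda)\in\mathbb R^{n\times n}$ be symmetric and continuously differentiable on a compact interval $J$, with $T'(\lambda)>0$. Assume that $T$ is negative definite at the left end of $J$ and positive definite at the right end. When $T$ is defined on all of $\mathbb R$, we take $J$ sufficiently large. For $x\ne0$, let $\rho(x)$ be the root of $x^TT(\rho)x=0$, and let $r(x)=T(\rho(x))x$. The residual $r(x)$ is a positive multiple of $-\nabla\rho(x)$.

A *Ritz pair* of a subspace $\mathcal S$ is a pair $(\nu,x)$ with $0\ne x\in\mathcal S$ and $T(\nu)x\perp\mathcal S$. There are $\dim\mathcal S$ Ritz values, counted with multiplicity. They obey the min-max principle for $\rho$ on $\mathcal S$, and $\mathcal S$ has a basis of Ritz vectors [10, Theorems 2.5 and 2.7]. Since $T'>0$,

$$
\#\{\text{Ritz values of }\mathcal S\text{ that are}\le\lambda\}
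=\#\{\text{nonnegative eigenvalues of the form }T(\lambda)\text{ on }\mathcal S\}. \tag{2.1}
$$

**Definition 2.1.** A *window* is a nondecreasing sequence of integers $\ell(k)$, $k\ge0$, with $0\le\ell(k)\le k$ and $\ell(k)\to\infty$.

> **Algorithm 1: the locally optimal method with window $\ell$ and block size $m$**
>
> 1. Choose a symmetric positive definite $M$, and $X_0\in\mathbb R^{n\times m}$ of rank $m$.
> 2. For $k=0,1,\dots$, perform Steps 3–5.
> 3. Let $R_k$ hold the residuals of the columns of $X_k$.
> 4. Set $\mathcal S_k=\operatorname{range}[X_{\ell(k)},\dots,X_k,M^{-1}R_k]$.
> 5. Let $X_{k+1}$ hold independent Ritz vectors for the $m$ lowest Ritz values of $\mathcal S_k$.

The window $\ell(k)=k$ gives preconditioned steepest descent. The window $\ell(k)=\max(k-1,0)$ gives LOPCG and LOBPCG; their form with explicit search directions is treated in Corollary 4.6. For $m=1$, the window $\ell(k)=q\lfloor k/q\rfloor$ gives the nonlinear Arnoldi method [11], restarted from the current Ritz vector every $q$ steps.

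Write $\mathcal X_k=\operatorname{range}X_k$. Since $\mathcal X_k\subset\mathcal S_k$, each ordered Ritz value of $\mathcal X_k$ is nonincreasing in $k$. For $k\ge1$, the range of $R_k$ can be computed from any Ritz basis of $\mathcal X_k$, because $r$ is linear on the Ritz vectors belonging to one Ritz value.

A matrix is called *Gaussian* if its entries are independent standard normal variables. The following elementary bound quantifies the sufficient condition noted in [10].

**Proposition 2.2.** *Suppose that $T'\ge\frac12I$. Let $\lambda_1<\lambda_*$ be the two lowest distinct eigenvalues, and set $\Gamma=\|T(\lambda_*)\|/(\lambda_*-\lambda_1)$. For Gaussian $X_0$, the lowest Ritz value of $\mathcal X_k$ tends to $\lambda_1$ with probability at least $(1+5\sqrt\Gamma)^{-n}$.*

*Proof.* The lowest Ritz values decrease to a limit $\nu$. Let $x$ be a limit point of the corresponding unit Ritz vectors. If $r(x)\ne0$, then $\rho(x+\alpha M^{-1}r(x))<\nu$ for some $\alpha>0$. The same inequality holds for nearby iterates, which is impossible. Hence $\nu$ is an eigenvalue, and $\nu=\lambda_1$ whenever a column of $X_0$ has $\rho<\lambda_*$.

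The matrix $T(\lambda_*)$ has a unit eigenvector $g$ with eigenvalue at least $(\lambda_*-\lambda_1)/2$. Let $\varepsilon=(6\Gamma)^{-1/2}$. A unit vector $x$ within distance $\varepsilon$ of $g$ satisfies

$$
x^TT(\lambda_*)x\ge\tfrac12(\lambda_*-\lambda_1)-2\|T(\lambda_*)\|\varepsilon^2>0,
$$

so $\rho(x)<\lambda_*$. The sphere is covered by at most $(1+2/\varepsilon)^n$ caps of this size, which gives the bound. □

From here until Corollary 4.5, we take $M=I$.

## 3. Exact elimination and a small example

### 3.1. Successive elimination

We first show how $T$ can force the method to remove prescribed components of the starting vectors, one in each step.

Let $\Pi_0,\dots,\Pi_{s-1}$ be orthogonal projectors with mutually orthogonal ranges, and put $F_k=I-\sum_{j<k}\Pi_j$.

**Lemma 3.1.** *Suppose that intervals $J_0,\dots,J_{s-1}\subset(0,\infty)$ and $J_s\subset\mathbb R$ satisfy the following conditions.*

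1. *For $k<s$ and $\lambda\in J_k$, $T(\lambda)=\lambda F_{k+1}-\sum_{j\le k}\tau_j(\lambda)\Pi_j$ with scalars $\tau_j(\lambda)>0$.*
2. *For $\lambda\in J_s$ and $\ell(s-1)\le j<s$, $T(\lambda)$ acts on the range of $\Pi_j$ as a negative scalar.*
3. *For all nonzero $x\in\mathcal X_0$ and all $k\le s$, $F_kx\ne0$ and $\rho(F_kx)\in J_k$.*

*Then $\mathcal X_k=F_k\mathcal X_0$ for $0\le k\le s$.*

*Proof.* Assume the conclusion up to some $k<s$. A column $x$ of $X_k$, with $\rho=\rho(x)$, satisfies

$$
x=F_{k+1}x+\Pi_kx,\qquad r(x)=\rho F_{k+1}x-\tau_k(\rho)\Pi_kx .
$$

Thus $x$ and $r(x)$ span the same space as $F_{k+1}x$ and $\Pi_kx$. Since $F_j-F_{j+1}=\Pi_j$, it follows that

$$
\mathcal S_k=F_{k+1}\mathcal X_0\oplus\bigoplus_{j=\ell(k)}^k\Pi_j\mathcal X_0. \tag{3.1}
$$

The $m$ Ritz values of the first summand lie in $J_{k+1}$. For $\lambda\in J_{k+1}$, the form $T(\lambda)$ is block diagonal with respect to (3.1) and negative definite on the other summands. The Ritz pairs of the first summand are therefore Ritz pairs of $\mathcal S_k$. By (2.1), all other Ritz values of $\mathcal S_k$ are strictly larger. □

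Condition 2 says nothing about the components that have left the window. At lower values of $\lambda$, these can be coupled to the remaining ones. Both of our examples use this freedom.

### 3.2. An example of small order

**Theorem 3.2.** *For every integer $q\ge0$ there is a $C^\infty$ problem of order $n=q+4$, with $T'>0$ and simple lowest eigenvalues $\lambda_1=-1/10$ and $\lambda_2=0$, that has the following property. For every $x_0$ in a nonempty open set and every window with $k-\ell(k)\le q$, Algorithm 1 with $m=1$ reaches an eigenvector for $\lambda_2$ in $q+3$ steps.*

Thus search spaces of dimension $n-2$ do not ensure almost sure success. LOPCG is the case $q=1$.

*Proof.* In $\mathbb R^3$ put

$$
g_0=\tfrac13(-1,2,-2)^T,\qquad x(y)=(2,1+y,y)^T,\qquad v(y)=(0,-y,1+y)^T.
$$

Then $x(y)$ is orthogonal to $g_0$ and $v(y)$. The function $1-4/\|x(y)\|^2$ has value $1/5$ and derivative $8/25$ at $y=0$. Let $y(\lambda)$ be its local inverse. For $\lambda$ near $1/5$, define

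$$
t(\lambda)=(\lambda-1)I+e_1e_1^T+\bigl(1+3(\lambda-\tfrac15)\bigr)\,v(y(\lambda))\,v(y(\lambda))^T.
$$

Direct calculation gives

$$
t(\tfrac15)=\operatorname{diag}(\tfrac15,-\tfrac45,\tfrac15),\qquad
t'(\tfrac15)=\begin{pmatrix}1&0&0\\0&1&-25/8\\0&-25/8&41/4\end{pmatrix}>0,\qquad
g_0^Tt(\tfrac15)g_0=-\tfrac{11}{45}.
$$

Moreover, for $x=x(y(\lambda))$,

$$
t(\lambda)x=(\lambda-1)x+2e_1,\qquad x^Tt(\lambda)x=0. \tag{3.2}
$$

Write $\mathbb R^n=\mathbb R^3\oplus\mathbb R^{q+1}$, and let $g_1,\dots,g_{q+1}$ be the standard basis of the second summand. Set $s=q+2$ and $\Pi_j=g_jg_j^T$. Take $J_s=[\frac15-\varepsilon,\frac15+\varepsilon]$ and $J_k=\Lambda+2(s-k)+[0,1]$ for $k<s$. Prescribe

$$
T(\lambda)=\begin{cases}
\lambda I-\operatorname{diag}(0,1,-\frac1{10},1,\dots,1),&\lambda\le0,\\
t(\lambda)\oplus(\lambda-1)I,&\lambda\in J_s,\\
\lambda F_{k+1}-\lambda^{-1}(I-F_{k+1}),&\lambda\in J_k,\ k<s,\\
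\lambda I,&\lambda\ge\Lambda+2s+2.
\end{cases}
$$

For small $\varepsilon$ and large $\Lambda$, we have $T'>0$ on each piece, and the increment of $T$ across each gap is positive definite. For the gap between $J_s$ and $J_{s-1}$, this holds because $T(\frac15+\varepsilon)$ is negative definite on the range of $I-F_s$. For the other gaps it is immediate.

To fill a gap, extend $T'$ smoothly by a positive definite function whose integral is less than the required increment. Then add the remaining increment times a nonnegative scalar bump of integral one. This defines a smooth $T$ with $T'>0$.

Consider the vectors $x_0$ such that $|g_k^Tx_0|/\|F_{k+1}x_0\|$ is interior to $J_k$ for each $k<s$, and $F_sx_0$ is a nonzero multiple of $x(y(\lambda))$ with $\lambda$ interior to $J_s$. They form a nonempty open set. The ratios equal $\rho(F_kx_0)$, so Lemma 3.1 applies. By (3.2),

$$
\mathcal S_s=\operatorname{span}\{e_1,F_sx_0\}\oplus\operatorname{span}\{g_j:\ell(s)\le j<s\},\qquad \ell(s)\ge2 .
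$$

On this space $T(0)$ is negative semidefinite, with kernel spanned by $e_1$. Hence the next iterate is a multiple of $e_1$. □

With a positive stopping tolerance, the same failure occurs for polynomial problems, on a set of starting vectors that does not shrink with the tolerance.

**Corollary 3.3.** *Fix a window and a closed ball of starting vectors as in Theorem 3.2. For every $\varepsilon>0$ there is a symmetric matrix polynomial of order $q+4$, satisfying the assumptions of Section 2, such that all starts in this ball give*

$$
\|r(x_{q+3})\|\le\varepsilon\|x_{q+3}\|,\qquad \rho(x_{q+3})\ge\lambda_1+\tfrac1{20}.
$$

*Proof.* In each of the first $q+3$ steps above, the vectors spanning $\mathcal S_k$ are independent and the lowest Ritz value is simple. The directions of the iterates thus depend continuously on $x_0$ and on $T\in C^1(J)$, and so does $\lambda_1$. Since the ball is compact, any sufficiently good polynomial approximation of $T$ in $C^1(J)$ has the stated property. □

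## 4. Failure with overwhelming probability

The main construction has two phases. After the elimination phase, the component of an iterate in the lowest eigenspace is a fixed multiple of its component in an eigenspace with a very large eigenvalue $\mu$. Both are small, and they barely affect the step sizes. Each further step amplifies the second component by about $\mu$, so that a very weak coupling is soon enough to cancel the first. The exact strength needed depends on the start through one number $z$. The current Ritz value determines $z$, and so this strength can be built into $T(\lambda)$.

Fix a window $\ell$ and $0<\eta\le\frac12$. Choose integers $s$ and $K$ with

$$
\ell(s-1)\ge2,\qquad \ell(s+K)\ge s+5 .
$$

For LOBPCG we take $s=4$ and $K=6$. Put

$$
\ell'(j)=\max(\ell(s+j)-s,0),\qquad \kappa=s+K+1,\qquad \delta=\frac1{32(\kappa+2)} .
$$

Let $\chi\in C^\infty(\mathbb R)$ be supported in $[\delta/2,1-\delta/2]$ and equal to one on $[\delta,1-\delta]$. Set

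$$
L=\max(10/\delta,\ 3\|\chi'\|_\infty/\eta),\qquad a_k=L^{s-k}\quad(1\le k\le s).
$$

### 4.1. A reduced problem

Let $D$ be the tridiagonal matrix of order $K+2$ with diagonal $(0,a_1,\dots,a_1)$ and ones on the adjacent diagonals. For $y=\alpha e_1+y'$ with $y'\perp e_1$,

$$
y^TDy\ge-2|\alpha|\,\|y'\|+(a_1-2)\|y'\|^2. \tag{4.1}
$$

Hence $D$ has one eigenvalue $\lambda_*\in(-\frac12,0)$, and its other eigenvalues are at least $a_1-2$. For $\mu>1$, put

$$
C=\begin{pmatrix}-1&0\\0&\mu\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
\xi_0=\begin{pmatrix}\sqrt{1-\mu^{-2}}\\ \mu^{-1}\end{pmatrix},\qquad y_0=e_1 .
$$

Let $W_0=\{0\}$ and $W_j=\{\ell'(j-1),\dots,j\}$ for $j\ge1$.

**Lemma 4.1.** *There are $\mu\ge L^s$, $z_0>0$, $\omega\in(\lambda_*,1)$, and a smooth function $b$ with compact support in $(\omega,1)$ and $|b'|\le\eta$, such that the following holds with $t(\lambda)=\lambda I-C+b(\lambda)\Sigma$. There are scalars $\rho_j,c_{ji}$ and vectors $y_j,\xi_j$, continuous in $z\in[0,z_0]$, with these properties.*

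*(a) The vectors $y_0,\dots,y_K$ are independent, and for $0\le j<K$,*

$$
y_{j+1}=(\rho_jI-D)y_j+\sum_{i=\ell'(j)}^jc_{ji}y_i,\qquad
\xi_{j+1}=t(\rho_j)\xi_j+\sum_{i=\ell'(j)}^jc_{ji}\xi_i .
$$

*(b) For $0\le j\le K$ and $i\in W_j$,*

$$
y_i^T(\rho_jI-D)y_j+z\,\xi_i^Tt(\rho_j)\xi_j=0 .
$$

*(c) All $\rho_j$ are less than $1$, and $\rho_K\le\omega$. The matrix $\bigl[y_i^T(I-D)y_j+z\,\xi_i^T(I-C)\xi_j\bigr]_{i,j=0}^K$ has at least $K$ negative eigenvalues.*

*(d) The first entry of $\xi_j$ is zero for $5\le j\le K$.*

*Proof.* See the Appendix. □

### 4.2. The eigenproblem

Let $1\le p\le N$, $n=\kappa N+2p$ and $a_0=\mu$. Define

$$
A=\bigl(\operatorname{diag}(a_0,a_2,\dots,a_{s-1})\otimes I_N\bigr)\oplus(D\otimes I_N)\oplus(C\otimes I_p).
$$

For $k=0,2,\dots,s-1$, let $Q_k$ project the first summand onto the copy of $\mathbb R^N$ on which $A$ equals $a_k$. Set

$$
\begin{aligned}
\Pi_0&=Q_0\oplus0\oplus\bigl((I-\xi_0\xi_0^T)\otimes I_p\bigr),\\
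\Pi_1&=0\oplus\bigl((I-e_1e_1^T)\otimes I_N\bigr)\oplus0,\\
\Pi_k&=Q_k\oplus0\oplus0\qquad(2\le k<s).
\end{aligned}
$$

With $A_k=\sum_{j\le k}a_j\Pi_j$, the eigenproblem is $T(\lambda)=\lambda I-A+E(\lambda)$, where

$$
E(\lambda)=\sum_{k=0}^{s-1}\chi(\lambda/a_k)(A-A_k)+b(\lambda)\bigl(0\oplus0\oplus(\Sigma\otimes I_p)\bigr). \tag{4.2}
$$

**Proposition 4.2.** *The function $E$ is smooth and compactly supported, vanishes near the spectrum of $A$, and satisfies $\|E'\|\le\eta$. The eigenpairs of $T$ are those of $A$. The distinct eigenvalues do not depend on $N$ or $p$. The lowest is $-1$, of multiplicity $p$, the next is $\lambda_*$, of multiplicity $N$, and all others exceed $1$.*

*Proof.* We have $\|D-a_1(I-e_1e_1^T)\|\le2$. The sine of the angle between $\xi_0$ and $(1,0)^T$ is $1/\mu$, so also $\|C-\mu(I-\xi_0\xi_0^T)\|\le2$. Hence $\|A-A_{s-1}\|\le2$, and

$$
\|A-A_k\|\le a_{k+1}+2\le3a_k/L .
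$$

The $k$th term of the sum in (4.2) thus has derivative of norm at most $\eta$. Its support lies in $[5a_{k+1},a_k-5]$. These intervals are disjoint from one another and from the support of $b$. They also miss the spectrum of $A$, which lies within distance $2$ of $\{0,a_0,\dots,a_{s-1}\}$.

The statements about the eigenvalues of $A$ follow from its definition, and they show that $b$ vanishes near the spectrum too. Finally, $T'\ge\frac12I$, so $T$ has exactly $n$ eigenvalues, and those of $A$ account for all of them. □

Let $\mathcal V$ be the eigenspace of $-1$. For $x\in\mathbb R^n$, define $w\in\mathbb R^N$ and $u\in\mathbb R^p$ by

$$
F_sx=(0,\ e_1\otimes w,\ \xi_0\otimes u).
$$

Call $X_0$ *admissible* if it has rank $m$ and every $x\in\mathcal X_0$ satisfies

$$
\|\Pi_kx\|^2\ge\delta\|x\|^2\quad(k<s),\qquad
\|w\|^2\ge\delta\|x\|^2,\qquad \|u\|^2\le z_0\|w\|^2. \tag{4.3}
$$

**Lemma 4.3.** *There is $c>0$, depending only on $\ell$ and $\eta$, with the following property. Let $1\le m,p\le cN$, let $Z\in\mathbb R^{n\times m}$ be Gaussian, and let $G$ be a fixed symmetric matrix with $I\le G^2\le2I$. Then $GZ$ is admissible with probability at least $1-e^{-cN}$.*

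*Proof.* See the Appendix. □

### 4.3. The main theorem

**Theorem 4.4.** *Fix a window $\ell$ and $0<\eta\le\frac12$. Let $c$ be as in Lemma 4.3, and let $1\le m,p\le cN$. Apply Algorithm 1, with $M=I$ and Gaussian $X_0$, to the problem (4.2) of order $n=\kappa N+2p$. With probability at least $1-e^{-cN}$:*

1. *$\mathcal X_k$ is orthogonal to the lowest eigenspace $\mathcal V$ for every $k\ge s+5$;*
2. *all $m$ Ritz values of $\mathcal X_k$ decrease to $\lambda_*$, which exceeds the lowest eigenvalue by more than $\frac12$.*

*Both conclusions hold for every admissible $X_0$. For LOPCG and LOBPCG, $n=11N+2p$ and $s+5=9$.*

*Proof.* By Lemma 4.3, it suffices to consider an admissible $X_0$.

*The first $s$ steps.* Take $J_k=[\delta a_k,(1-\delta)a_k]$ for $k<s$, and $J_s=(-\infty,1]$. On $J_k$, $k<s$, we have $T(\lambda)=\lambda I-A_k$, which gives condition 1 of Lemma 3.1. Condition 2 holds because $\ell(s-1)\ge2$.

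For nonzero $x\in\mathcal X_0$ and $k<s$, (4.3) shows that $a_k\|\Pi_kx\|^2/\|F_kx\|^2$ lies in $J_k$. This number is therefore $\rho(F_kx)$. Also $F_sx\ne0$ and $\rho(F_sx)<1$, since $T(1)=I-A$, $e_1^TDe_1=0$ and $\xi_0^TC\xi_0<0$. Lemma 3.1 gives $\mathcal X_k=F_k\mathcal X_0$ for $k\le s$.

*The next $K$ steps.* Diagonalize the forms $\|w\|^2$ and $\|u\|^2$ simultaneously on $\mathcal X_s$. This gives a basis indexed by $\alpha=1,\dots,m$ in which the $w_\alpha$ are orthonormal, the $u_\alpha$ are orthogonal, and $z_\alpha=\|u_\alpha\|^2\in[0,z_0]$. Put

$$
x_j^\alpha=\bigl(0,\ y_j(z_\alpha)\otimes w_\alpha,\ \xi_j(z_\alpha)\otimes u_\alpha\bigr),\qquad 0\le j\le K .
$$

For $\lambda\le1$, vectors with different superscripts are orthogonal with respect to $T(\lambda)$. Parts (a) and (b) of Lemma 4.1 give $\rho(x_j^\alpha)=\rho_j(z_\alpha)$ and

$$
r(x_j^\alpha)\perp x_i^\alpha\quad(i\in W_j),\qquad
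x_{j+1}^\alpha=r(x_j^\alpha)+\sum_{i=\ell'(j)}^jc_{ji}(z_\alpha)x_i^\alpha\quad(j<K). \tag{4.4}
$$

We claim that $\mathcal X_{s+j}=\operatorname{span}\{x_j^1,\dots,x_j^m\}$ for $0\le j\le K$. Assume this up to some $j<K$. The vectors $x_j^\alpha$ form a Ritz basis of $\mathcal X_{s+j}$, so their residuals span the range of $R_{s+j}$. Hence

$$
\mathcal S_{s+j}=\bigoplus_{i=\ell(s+j)}^{s-1}\Pi_i\mathcal X_0\ \oplus\ \bigoplus_{\alpha=1}^m\operatorname{span}\{x_i^\alpha:i\in W_{j+1}\}. \tag{4.5}
$$

The first sum may be empty, and it involves only indices $i\ge2$. For $\lambda\le1$, the form $T(\lambda)$ is block diagonal with respect to (4.5) and negative definite on the first sum. By (4.4), the $x_{j+1}^\alpha$ are $m$ independent Ritz vectors of $\mathcal S_{s+j}$, with Ritz values below $1$.

By Lemma 4.1(c), $T(1)$ has at most one nonnegative eigenvalue on each of the last $m$ summands. Thus (2.1) shows that all other Ritz values exceed $1$. This proves the claim.

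*The remaining steps.* By Lemma 4.1(d), $\mathcal X_k\perp\mathcal V$ for $s+5\le k\le s+K$. For $k\ge s+K$, we have $\ell(k)\ge s+5$, and all Ritz values of $\mathcal X_k$ are at most $\omega$. For $\lambda\le\omega$, the matrix $T(\lambda)=\lambda I-A$ leaves $\mathcal V^\perp$ invariant. By induction, $\mathcal S_k\subset\mathcal V^\perp$ for all $k\ge s+K$. This proves the first conclusion, and shows that all Ritz values are at least $\lambda_*$.

For the second conclusion, let

$$
H=\frac{\|A\|I-A}{\|A\|-\lambda_*},\qquad \vartheta=\frac{\|A\|-1}{\|A\|-\lambda_*}<1 .
$$

For $k\ge s+K$ we have $H\mathcal X_k\subset\mathcal S_k$. On $\mathcal V^\perp$, the matrix $H$ fixes the eigenspace of $\lambda_*$ and multiplies the other eigencomponents by factors in $[0,\vartheta]$. For nonzero $x\in\mathcal X_k$, consider

$$
\frac{\rho(x)-\lambda_*}{1-\rho(x)}=\frac{x^T(A-\lambda_*I)x}{x^T(I-A)x}.
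$$

Replacing $x$ by $Hx$ multiplies the numerator on the right by at most $\vartheta^2$ and does not decrease the positive denominator. By the min-max principle, the maximum of this quotient over $\mathcal X_k$ tends to zero geometrically. □

**Remark.** The ratio $\Gamma$ of Proposition 2.2 is independent of $N$ and $p$ in these examples. The probability of finding the lowest eigenvalue therefore lies between $e^{-c_2n}$ and $e^{-c_1n}$, for positive constants depending only on $\ell$ and $\eta$. In particular, exponentially many independent runs are needed to succeed with probability one half.

### 4.4. Preconditioning and explicit search directions

The experiments in [10] use an exact factorization of $T(\sigma)$, with $\sigma$ outside the spectrum, as the initial preconditioner. This choice does not exclude failure.

**Corollary 4.5.** *For every window and every $\eta>0$, there are problems $\widehat T(\nu)=\nu I-B+\widehat E(\nu)$, with $B>0$, $\|\widehat E'\|\le\eta$ and the same eigenpairs as $B$, on which Algorithm 1 with $M=-\widehat T(0)$ fails as in Theorem 4.4. That is, with dimensions, block sizes and probability bounds of the same form, $\mathcal X_k$ is orthogonal to the lowest eigenspace for $k\ge s+5$, and its Ritz values decrease to the second distinct eigenvalue.*

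*Proof.* We may assume $\eta\le\frac12$. Construct $T$ with $\eta/3$ in place of $\eta$. Let $[-\Lambda,\Lambda]$ contain the spectrum of $A$ and the support of $E$. Put $B=(3\Lambda I-A)^{-1}$ and, for $\nu>0$,

$$
\widehat T(\nu)=\nu B^{1/2}T(3\Lambda-1/\nu)B^{1/2}=\nu I-B+\widehat E(\nu).
$$

Here $\widehat E(\nu)=\nu B^{1/2}E(3\Lambda-1/\nu)B^{1/2}$ is supported in $[\frac1{4\Lambda},\frac1{2\Lambda}]$, and we extend it by zero. Since $\|B\|\le\frac1{2\Lambda}$ and $\|E\|\le\Lambda\eta/3$, differentiation gives $\|\widehat E'\|\le\frac56\eta$.

We have $M=B$. The substitutions $x=B^{1/2}\widehat x$ and $\lambda=3\Lambda-1/\nu$ preserve Ritz pairs and their order. They carry each preconditioned residual of $\widehat T$ to a positive multiple of the residual of $T$. The run from a Gaussian $Z$ thus corresponds to the run for $T$, with $M=I$, from $GZ$, where $G=(4\Lambda B)^{1/2}$. Since $I\le G^2\le2I$, Lemma 4.3 applies. □

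Algorithms 4 and 6 of [10] use a block $P_{k-1}$ of search directions in place of $X_{k-1}$. It is defined by

$$
X_{k+1}=X_k\Gamma_k+P_k,\qquad \operatorname{range}P_k\subset\operatorname{range}[M^{-1}R_k,P_{k-1}], \tag{4.6}
$$

with $P_{-1}$ absent. The two forms agree as long as the coefficient matrices $\Gamma_k$ are nonsingular.

**Corollary 4.6.** *For the LOBPCG window, Theorem 4.4 and Corollary 4.5 also hold for the form (4.6) without deflation, after decreasing $z_0$ and $c$. Consequently, on the same event and for any stopping tolerance, the first value that Algorithm 4 or 6 of [10] accepts is at least the second distinct eigenvalue.*

*Proof.* See the Appendix. □

## 5. Conclusion

For locally optimal methods on smooth nonlinear Hermitian eigenproblems, convergence to some eigenvalue cannot be strengthened to almost sure convergence to the lowest one. The probability of success can be exponentially small, and Proposition 2.2 shows that it can be no smaller when the relative gap is fixed. In exact arithmetic, neither a small nonlinearity nor a block size proportional to $n$ prevents this. A reliable implementation therefore needs a separate check, such as the inertia count (2.1). We have not determined whether exact failure with positive probability is possible for analytic $T$, or for the unrestarted Fletcher–Reeves and nonlinear Arnoldi methods.

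## Appendix

### 1. Proof of Lemma 4.1

*The case $z=0$.* Run Algorithm 1 for $\lambda I-D$ from $y_0=e_1$, with window $\ell'$ and $m=1$. Denote the Ritz values by $\bar\rho_j$.

Suppose that $j\le K$ and that the last nonzero entry of $y_j$ is in position $j+1$. Its residual then has a nonzero entry in position $j+2$, so the next step strictly lowers the Rayleigh quotient. Since $y_j$ minimizes this quotient on $\operatorname{span}\{y_{\ell'(j)},\dots,y_j\}$, the residual enters $y_{j+1}$ with a nonzero coefficient. We scale this coefficient to one.

By induction, the first recurrence in (a) holds with some coefficients $\bar c_{ji}$, the vectors $y_0,\dots,y_K$ are independent, and

$$
0=\bar\rho_0>\bar\rho_1>\dots>\bar\rho_K>\lambda_* .
$$

The equations (b) with $z=0$ are the Ritz conditions of this run. None of these data depends on $\mu$. All estimates below refer to $\mu\to\infty$.

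*The unknowns.* Put $\theta_0=\rho_0$ and $\theta_{j+1}=(c_{j,\ell'(j)},\dots,c_{jj},\rho_{j+1})$. Let $\theta=(\theta_0,\dots,\theta_K)$, and let $\bar\theta$ be its value in the run above. Define $y_j(\theta)$ and $\xi_j(\theta)=(h_j,f_j)^T$ by the recurrences in (a), with $t(\rho_j)$ replaced by $\rho_jI-C+b_j\Sigma$. Here $b_j=0$ for $j<4$ and for $j=K$, while

$$
b_j=-\frac1{f_j}\Bigl((\rho_j+1)h_j+\sum_{i=\ell'(j)}^jc_{ji}h_i\Bigr)\qquad(4\le j<K).
$$

This choice makes $h_5=\dots=h_K=0$, which is (d). The $y_j$ remain independent, because their last nonzero entries keep their positions. The second entries of the $\xi_j$ satisfy $f_0=1/\mu$ and

$$
f_{j+1}=(\rho_j-\mu)f_j+b_jh_j+\sum_{i=\ell'(j)}^jc_{ji}f_i .
$$

Induction gives, uniformly for complex $\theta$ in the unit polydisc around $\bar\theta$,

$$
h_j=O(1),\qquad f_j=(-1)^j\mu^{j-1}\bigl(1+O(1/\mu)\bigr),\qquad b_j=O(\mu^{1-j}). \tag{A.1}
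$$

In particular, all these functions are analytic there for large $\mu$. Cauchy's estimate gives $\nabla_\theta b_j(\bar\theta)=O(\mu^{1-j})$.

*Solving the Ritz conditions.* Consider the equations

$$
y_i^T(\rho_jI-D)y_j+z\psi_{ij}=0\qquad(0\le j\le K,\ i\in W_j), \tag{A.2}
$$

where $\psi_{ij}=\xi_i^T(\rho_jI-C+b_j\Sigma)\xi_j$. The $j$th group has as many equations as $\theta_j$ has entries. At $(\theta,z)=(\bar\theta,0)$, the Jacobian with respect to $\theta$ is independent of $\mu$ and block lower triangular. Its $j$th diagonal block is

$$
\begin{pmatrix}H_j&*\\0&\|y_j\|^2\end{pmatrix},\qquad
H_j=\bigl[y_i^T(\bar\rho_jI-D)y_{i'}\bigr]_{i,i'\in W_j\setminus\{j\}},
$$

with $H_0$ empty. The zero in the last row comes from the Ritz conditions. For $j\ge1$, the matrix $H_j$ is negative definite, since the Rayleigh quotient is at least $\bar\rho_{j-1}>\bar\rho_j$ on the span of the vectors involved. The implicit function theorem thus gives a smooth real solution $\theta(z)$ of (A.2) near $z=0$.

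*Sensitivity to $z$.* Let dots denote derivatives at $z=0$. By (A.1),

$$
\psi_{ij}=(\rho_j-\mu)f_if_j+O(1)\qquad(i\le j).
$$

Hence $\psi_{00}=O(1)$. For $j\ge1$, we have $\psi_{ij}=O(\mu^{2j-1})$ and $\psi_{jj}=-\mu^{2j-1}(1+o(1))$. Forward substitution gives $\dot\theta_0=O(1)$ and $\dot\theta_j=O(\mu^{2j-1})$. The last equation of the $j$th group then gives

$$
\|y_j\|^2\dot\rho_j=-\psi_{jj}+O\Bigl(\sum_{i<j}\|\dot\theta_i\|\Bigr)=\mu^{2j-1}(1+o(1))\qquad(j\ge1).
$$

Since $b_j$ depends only on $\theta_0,\dots,\theta_{j+1}$, we also have $\dot b_j=O(\mu^{1-j}\mu^{2j+1})$.

For $4\le j<K$ and large $\mu$, the map $z\mapsto\rho_j(z)$ is therefore locally invertible. So $b_j=\beta_j(\rho_j)$ along the solution, for a smooth function $\beta_j$ defined near $\bar\rho_j$. It satisfies

$$
\beta_j(\bar\rho_j)=O(\mu^{-3}),\qquad
\beta_j'(\bar\rho_j)=\dot b_j/\dot\rho_j=O(\mu^{3-j})=O(1/\mu). \tag{A.3}
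$$

*The function $b$.* Choose $\Delta>0$, independent of $\mu$, so that the intervals $[\bar\rho_j-\Delta,\bar\rho_j+\Delta]$, $0\le j\le K$, are disjoint and lie in $(\lambda_*,1)$. Put $\omega=\bar\rho_K+\Delta$. Choose $0<\varepsilon\le\Delta$, depending on $\mu$, so that within distance $2\varepsilon$ of $\bar\rho_j$ each $\beta_j$ is defined and $|\beta_j'|\le|\beta_j'(\bar\rho_j)|+1/\mu$.

Let $\phi$ be a fixed smooth function supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. Define

$$
b(\lambda)=\sum_{j=4}^{K-1}\left[\beta_j(\bar\rho_j)\,\phi\Bigl(\frac{\lambda-\bar\rho_j}{\Delta}\Bigr)+\bigl(\beta_j(\lambda)-\beta_j(\bar\rho_j)\bigr)\,\phi\Bigl(\frac{\lambda-\bar\rho_j}{\varepsilon}\Bigr)\right].
$$

Its support lies in $(\omega,1)$, and (A.3) gives $\|b'\|_\infty=O(1/\mu)$. Fix $\mu\ge L^s$ so large that $|b'|\le\eta$.

Choose $z_0>0$ so that $|\rho_j(z)-\bar\rho_j|\le\varepsilon/2$ for all $j$ and all $z\in[0,z_0]$. Then $b(\rho_j)=b_j$ for $0\le j\le K$. This proves (a), (b), and the bounds on $\rho_j$ in (c).

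At $z=0$, the matrix in (c) has at least $K$ negative eigenvalues, because the $y_j$ are independent and $I-D$ is negative definite on $e_1^\perp$. By continuity, this persists on $[0,z_0]$ after $z_0$ is decreased. □

### 2. Proof of Lemma 4.3

We use the following bounds for a Gaussian $d\times m$ matrix $Y$ and $\tau>0$ [2, Theorem II.13]. The event $\|Y\|>\sqrt d+\sqrt m+\tau$ has probability at most $e^{-\tau^2/2}$. If $d\ge m$, so does the event $\sigma_{\min}(Y)<\sqrt d-\sqrt m-\tau$.

Let $\Pi$ be an orthogonal projector of rank $d$. The nonzero singular values of $\Pi G$ lie in $[1,\sqrt2]$. By its singular value decomposition, there is a Gaussian $d\times m$ matrix $Y$ with

$$
\|Y\zeta\|\le\|\Pi GZ\zeta\|\le\sqrt2\,\|Y\zeta\|\qquad\text{for all }\zeta .
$$

Take $\gamma=\min(\frac14,\frac19\sqrt{z_0})$ and $\tau=\gamma\sqrt N$, and assume $m,p\le\gamma^2N$. Apply the bounds to the $\Pi_k$, to the identity, and to the projectors that define $w$ and $u$. Outside an event of probability at most $(s+3)e^{-\gamma^2N/2}$, all vectors $x=GZ\zeta$ with $\|\zeta\|=1$ satisfy

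$$
\|\Pi_kx\|^2\ge N/4,\qquad \|w\|^2\ge N/4,\qquad \|x\|^2\le8(\kappa+2)N,\qquad \|u\|^2\le18\gamma^2N .
$$

These inequalities imply full rank and (4.3). The hypothesis $1\le cN$ gives $N\ge1/c$. For sufficiently small $c\le\gamma^2/4$, the exceptional probability is therefore at most $e^{-cN}$. □

### 3. Proof of Corollary 4.6

The substitution in Corollary 4.5 preserves (4.6), so we may take $M=I$. Here $s=4$ and $K=6$. We show inductively that $\Gamma_k$ is nonsingular for $k<s+K$. By (3.1) and (4.5), $\mathcal S_k$ then has dimension $3m$, or $2m$ for $k=0$, so the decomposition (4.6) is unique at each of these steps.

For $k<s$, a column $x$ of $X_k$ satisfies

$$
a_kF_{k+1}x=(a_k-\rho(x))x+r(x),\qquad \rho(x)<a_k .
$$

Hence $\Gamma_k$ is nonsingular.

For $k=s+j$, use the bases $x_j^\alpha$. By (4.4), the decomposition (4.6) becomes

$$
x_{j+1}^\alpha=\gamma_j(z_\alpha)x_j^\alpha+d_j^\alpha,\qquad
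d_j^\alpha\in\operatorname{span}\{r(x_j^\alpha),d_{j-1}^\alpha\},\qquad d_{-1}^\alpha=0,
$$

where $\gamma_0=c_{00}$ and $\gamma_j=c_{jj}+c_{j,j-1}/\gamma_{j-1}$. By continuity in $z$, it suffices to show that $\gamma_j(0)\ne0$ for $0\le j\le5$.

Let $r_j$ and $d_j$ be the residuals and directions in the run for $D$, and write $\varphi(v)=\cos^2\angle(v,e_1)$. Since $y_j^TDy_j\le0$, (4.1) gives

$$
1-\varphi(y_j)\le\epsilon:=4/(a_1-2)^2<1/7 .
$$

As $r_j\perp y_j$, we have $\varphi(r_j)\le\epsilon$. Also $r_j\perp d_{j-1}$, since $d_{j-1}\in\operatorname{span}\{y_{j-1},y_j\}$ for $j\ge1$. By induction, every nonzero vector in $\operatorname{span}\{r_j,d_{j-1}\}$ has $\varphi\le(j+1)\epsilon\le6\epsilon$. But $\varphi(y_{j+1})\ge1-\epsilon>6\epsilon$. So $y_{j+1}$ is not in this span, and $\gamma_j(0)\ne0$.

The two forms thus agree up to $\mathcal X_{s+K}$. The range of $P_{s+K-1}$ lies in $\mathcal X_{s+5}+\mathcal X_{s+6}\subset\mathcal V^\perp$. All later search spaces therefore lie in $\mathcal V^\perp$ and contain $\operatorname{range}[X_k,R_k]$, so the last part of the proof of Theorem 4.4 applies unchanged. Deflation plays no role until the first value has been accepted, which gives the final assertion. □

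## References

[1] P. Benner and X. Liang, *Convergence analysis of extended LOBPCG for computing extreme eigenvalues*, arXiv:2004.14002.

[2] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, Amsterdam, 2001, pp. 317–366.

[3] M. R. Hestenes and W. Karush, *A method of gradients for the calculation of the characteristic roots and vectors of a real symmetric matrix*, Journal of Research of the National Bureau of Standards, Vol. 47 (1951), pp. 45–61.

[4] W. Karush, *An iterative method for finding characteristic vectors of a symmetric matrix*, Pacific Journal of Mathematics, Vol. 1 (1951), pp. 233–248.

[5] A. V. Knyazev, *Toward the optimal preconditioned eigensolver: locally optimal block preconditioned conjugate gradient method*, SIAM Journal on Scientific Computing, Vol. 23 (2001), pp. 517–541.

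[6] J. Kuczyński and H. Woźniakowski, *Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start*, SIAM Journal on Matrix Analysis and Applications, Vol. 13 (1992), pp. 1094–1122.

[7] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, *First-order methods almost always avoid strict saddle points*, Mathematical Programming, Vol. 176 (2019), pp. 311–337.

[8] X. Liang and R.-C. Li, *The hyperbolic quadratic eigenvalue problem*, Forum of Mathematics, Sigma, Vol. 3 (2015), e13.

[9] A.-A. Muşat and N. Boumal, *Gradient descent avoids strict saddles with a simple line-search method too*, arXiv:2507.13804, version of September 2026.

[10] D. B. Szyld and F. Xue, *Preconditioned eigensolvers for large-scale nonlinear Hermitian eigenproblems with variational characterizations. I. Conjugate gradient methods*, Report 14-08-26, Department of Mathematics, Temple University, 2014.

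[11] H. Voss, *An Arnoldi method for nonlinear eigenvalue problems*, BIT Numerical Mathematics, Vol. 44 (2004), pp. 387–401.
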